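\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{{\cal F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Gm}{\Gamma}
\newcommand{\gm}{\gamma}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{$\diamondsuit$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Recursive Parameter Estimation:\\ Asymptotic expansion without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study models in which the parameter acts on each observation through a linear
predictor whose regressors may depend on the past in any way. A recursion of
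fixed dimension is shown to be almost surely asymptotically linear at every
value of the parameter. For bounded regressors, the only requirement on the
design is that the smallest eigenvalue $\lambda_t$ of the design matrix should
diverge. The normalised remainder is $O(\lambda_t^{-1/2+\ve})$ for smooth
estimating functions and $O(\lambda_t^{-1/4+\ve})$ for the sign function,
however slowly $\lambda_t$ grows. No estimator has better exponents, and the
non-recursive $M$-estimator need not have such an expansion at all. In the
likelihood case the recursion is prequentially efficient. At almost every value
of the parameter it converges without any excitation assumption, and is strongly
consistent whenever $\lambda_t\to\infty$. Unbounded regressors are allowed under
a condition which holds for non-explosive autoregressions.
\end{abstract}

\section{Introduction}

Take independent observations $X_1,X_2,\dots$ from a location family with
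parameter $\theta$, and let $\tilde\theta_t$ be the $M$-estimator which solves
$\sum_{s\le t}\chi(X_s-v)=0$. Its large sample theory rests on the expansion
\begin{equation}\label{bah}
t^{1/2}(\tilde\theta_t-\theta)=\gm^{-1}t^{-1/2}\sum_{s=1}^t\chi(X_s-\theta)+\ve_t ,
\end{equation}
where $\gm$ is a constant. Up to logarithmic factors, $\ve_t$ is almost surely
of order $t^{-1/2}$ when $\chi$ is smooth. It is of order $t^{-1/4}$ when $\chi$
is the sign function, that is, for the median (Bahadur (1966), Kiefer (1967)).

For dependent observations and $\theta\in\R^m$ the estimating equation becomes
$\sum_{s\le t}\psi_s(v)=0$, where $\psi_s$ may involve the past. Solving it at
each step requires all the data. Sharia (2007) studies instead the recursion
\begin{equation}\label{old}
\hat\theta_t=\hat\theta_{t-1}+\Gm_t^{-1}(\hat\theta_{t-1})\psi_t(\hat\theta_{t-1})
\end{equation}
and asks, assuming as little as possible about the process, when it is
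{\it asymptotically linear}. With the natural normalisation, this means that
\begin{equation}\label{lin}
\Gm_t^{1/2}(\hat\theta_t-\theta)=\Gm_t^{-1/2}\sum_{s=1}^t\psi_s(\theta)+\ve_t,
\qquad \ve_t\to0 .
\end{equation}
The general criterion of that paper is expressed through the errors
$\hat\theta_s-\theta$ themselves. The sufficient conditions given for it need an
ergodicity assumption, namely that $\Gm_t$ settles down after a diagonal
rescaling. They are checked from a rate of convergence, which in turn rests on
global monotonicity of $\psi_t$. For nonlinear $\psi_t$ this is carried out for
i.i.d.\ observations and for a non-ergodic family with a scalar parameter.

The difficult case is that of a vector parameter and an experiment steered by
the data, as in adaptive control or sequential design. Information then grows at
different speeds in different directions, and the directions are random. Suppose
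that
$$
\psi_t(\theta)=Z_t\vp_t(Z_t^T\theta),
$$
where the regressor $Z_t$ is a function of the past. Let $\lambda_t$ and
$\Lambda_t$ be the smallest and largest eigenvalues of
$H_t=\one+\sum_{s\le t}Z_sZ_s^T$. The standard assumption is that of Lai and Wei
(1982),
\begin{equation}\label{LW}
\log\Lambda_t=o(\lambda_t).
\end{equation}
It gives strong consistency of least squares, and of quasi-likelihood estimators
(Chen et al (1999)). For saturated observations, with bounded regressors and a
known compact parameter set, Zhang and Guo (2022) construct a recursion which is
consistent under \eqref{LW}. It is asymptotically normal if
$\log t=o(\lambda_t^{1/2})$ and the information has a non-random normalisation.
For binary observations, Li et al (2026) obtain efficiency without the compact
set, under persistent excitation.

If $\vp_t$ is linear, \eqref{lin} holds for least squares as soon as
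$\lambda_t\to\infty$. In this paper we show that nonlinearity need not cost any
further condition on a bounded design.

The idea is as follows. Suppose that before each observation we have a forecast
$\bar\eta_t$ of $\eta_t=Z_t^T\theta$. Replace $\vp_t$ by its linear
approximation at $\bar\eta_t$. The estimating equation is then linear and can be
solved recursively, and the error made at time $t$ is of order
$\|\bar\eta_t-\eta_t\|^2$. So we need good forecasts, but we do not need a
consistent estimate of $\theta$. For least squares forecasts, the usual bound on
$\|\bar\eta_t-\eta_t\|^2$ is the leverage of $Z_t$ multiplied by
$\log\Lambda_t$, and this factor is the source of conditions such as
\eqref{LW}. We remove it by a pilot recursion which weights each observation by
a negative power of the logarithm of its {\it own} leverage. This works because
only a few observations can have a large leverage, however long the experiment
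runs.

There are two main results, which we describe here for bounded regressors.

Theorem 3.1 states that \eqref{lin} holds almost surely, for every $\theta$,
whenever $\lambda_t\to\infty$. The remainder has the same exponents as in
\eqref{bah}, with $\lambda_t$ in place of $t$. No ergodicity, no relation
between $\lambda_t$ and $\Lambda_t$, and no prior bound on $\theta$ is assumed.
The conditions on $\psi_t$ are local, so that redescending and discontinuous
functions are included; only the pilot needs a monotone estimating function. The
theorem cannot be obtained by tracking the $M$-estimator, since the remainder of
the latter may tend to infinity (Proposition 4.2).

Without ergodicity, \eqref{lin} does not imply consistency. For least squares
with Gaussian errors, however, Sternby (1977) showed that $\lambda_t\to\infty$
suffices at almost every $\theta$, and Kumar (1990) used the same Bayesian
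argument to obtain convergence without excitation. The argument depends on the
recursion being an exact posterior mean. Hu (1996) extends it to the
non-recursive Bayes estimator for strongly unimodal errors. Theorem 3.2 gives
both conclusions for our recursion in the likelihood case, without normality or
log-concavity. They follow from a stronger fact: the law generated by the
plug-in forecasts of the recursion dominates every Bayes mixture with an
absolutely continuous prior. This is efficiency in the prequential sense of
Dawid (1984).

Several ingredients have earlier sources. An auxiliary estimate is used to guide
an efficient recursion by Fabian (1978) and by Zhang and Guo (2022). Our main
step \eqref{main} has the same form as the second step of Li et al (2026). In
those papers the auxiliary estimate is consistent. Weights which are negative
powers of $\log\Lambda_t$ come from weighted least squares (Bercu (1995), Guo
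(1996)). Sorting observations into levels according to their leverage, and
counting each level by a determinant, is a device from the study of linear
bandits (Auer (2002), He et al (2021)), where a separate regression is stored
for each level. Here the levels occur only in the proofs. To our knowledge, the
weights \eqref{L} and the two theorems are new.

Section 2 defines the model and the procedure. Section 3 contains the main
results. Section 4 gives examples, including several which show the limits of
the results. The more technical proofs are in Appendix A.

\section{Basic model}

The observations $X_1,X_2,\dots$ are the coordinates of a sequence space
$(\Omega,\cf)$, and $\cf_t=\sigma(X_1,\dots,X_t)$. For $\theta\in\R^m$, the law
$P^\theta$ is given by regular conditional distributions of $X_t$ given the
past. We write $E_{t-1}$ for the integral with respect to this conditional
distribution. Thus predictable (that is, $\cf_{t-1}$-measurable) arguments can
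be substituted under $E_{t-1}$. Besides the response, $X_t$ may contain
covariates and any randomisation used to choose the design. Except in the
likelihood case below, the conditional distributions need not be known.

We use the Euclidean norm for vectors and the Frobenius norm for matrices, and
put $\|x\|_A^2=x^TAx$. The identity matrix is $\one$, and $I\{\cdot\}$ is an
indicator. Symmetric matrices are ordered as quadratic forms.

The regressors $Z_t$ are predictable $m\times d$ matrices, and
$\eta_t=Z_t^T\theta$. Put
$$
H_t=\one+\sum_{s=1}^tZ_sZ_s^T,\quad h_t=\tr(Z_t^TH_t^{-1}Z_t),\quad
\ell_t=\log\Big(e+t+\sum_{s=1}^t\|Z_s\|^2\Big).
$$
As before, $\lambda_t$ and $\Lambda_t$ are the extreme eigenvalues of $H_t$. The
{\it effective sample size} $n_t\ge1$ is the largest number such that
\begin{equation}\label{nt}
H_t\ge n_t\one\qquad\mbox{and}\qquad H_t\ge n_tZ_sZ_s^T\quad\mbox{for all } s\le t .
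\end{equation}
If $\|Z_s\|\le B$ for all $s$, then $\lambda_t/\max(1,B^2)\le n_t\le\lambda_t$.

The procedure uses three $\cf_t$-measurable random functions of $\eta\in\R^d$.
The vector $\vp_t(\eta)\in\R^d$ defines the estimating function
$\psi_t(\theta)=Z_t\vp_t(Z_t^T\theta)$. The symmetric non-negative definite
$d\times d$ matrix $\gm_t(\eta)$ plays the role of minus the derivative of
$\vp_t$. The vector $\bar\vp_t(\eta)\in\R^d$ drives the pilot. All three are
jointly measurable and have finite conditional second moments for each $\eta$.

Start from arbitrary $\bar\theta_0,\hat\theta_0\in\R^m$ and $G_0=\Gm_0=\one$. At
time $t$ put $\bar\eta_t=Z_t^T\bar\theta_{t-1}$ and, with $1/0=\infty$,
\begin{equation}\label{L}
q_t=\tr(Z_t^TG_{t-1}^{-1}Z_t),\qquad
L_t=\min\left\{\ell_t,\ \log\left(e+\|Z_t\|^2+1/q_t\right)\right\}.
\end{equation}
The {\it pilot recursion} is
\begin{equation}\label{pilot}
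G_t=G_{t-1}+L_t^{-4}Z_tZ_t^T,\qquad
\bar\theta_t=\bar\theta_{t-1}+L_t^{-3}G_t^{-1}Z_t\bar\vp_t(\bar\eta_t),
\end{equation}
and the {\it main recursion} is
\begin{equation}\label{main}
\begin{split}
\Gm_t&=\Gm_{t-1}+Z_t\gm_t(\bar\eta_t)Z_t^T,\\
\hat\theta_t&=\hat\theta_{t-1}+\Gm_t^{-1}Z_t
\left[\vp_t(\bar\eta_t)+\gm_t(\bar\eta_t)(\bar\eta_t-Z_t^T\hat\theta_{t-1})\right].
\end{split}
\end{equation}
The procedure stores two vectors, two matrices and the number $\ell_t$.

\medskip
\noindent{\bf Convention} {\it Unless we integrate over it, $\theta$ is fixed,
and statements about random variables hold $P^\theta$-almost surely.
``Eventually'' means from some finite random time on. The letters $c$ and $C$
denote positive finite random variables, which may depend on $\theta$ and may
change from line to line. They do not depend on $t$ or on other running
variables, and the procedure does not use them.}
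\medskip

We shall use the following conditions, in which $0<\alpha\le1$ is a constant.
\begin{description}
\item[(D)] There is a finite random variable $B$ such that, for every $k\ge0$,
$$
h_t\,\ell_t^k\,I\{\|Z_t\|>B\}\to0 .
$$
\item[(P)] Eventually, for all $u\in\R^d$,
$$
u^TE_{t-1}\bar\vp_t(\eta_t+u)\le-cL_t^{-1/2}\|u\|^2,\qquad
E_{t-1}\|\bar\vp_t(\eta_t+u)\|^2\le C(1+\|u\|^2).
$$
\item[(R)] Put $r_t(u)=\vp_t(\eta_t+u)-\vp_t(\eta_t)+\gm_t(\eta_t+u)u$.
Eventually, for $\|u\|\le c$,
$$
\|E_{t-1}r_t(u)\|\le C\|u\|^{1+\alpha},\qquad
E_{t-1}\|r_t(u)\|^2\le C\|u\|^{2\alpha}.
$$
\item[(G)] Put $\gm_t^\theta=E_{t-1}\gm_t(\eta_t)$. Eventually
$\gm_t^\theta\ge c\one$ and, for $\|u\|\le c$,
$$
\|E_{t-1}\gm_t(\eta_t+u)-\gm_t^\theta\|\le C\|u\|^\alpha,\qquad
E_{t-1}\|\gm_t(\eta_t+u)\|^2\le C .
$$
\end{description}
Condition (D) is the only one on the design, and it holds for every bounded
sequence $Z_t$. Since $L_t\ge1$, ordinary strong monotonicity implies the first
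inequality in (P). Under (G) we write
$$
\Gm_t(\theta)=\one+\sum_{s=1}^tZ_s\gm_s^\theta Z_s^T,
\qquad\mbox{so that}\qquad cH_t\le\Gm_t(\theta)\le CH_t .
$$

In the {\it likelihood case}, the conditional density of $X_t$ with respect to a
measure $\mu$ is $g_t(Z_t^T\theta,x)$. Here $g_t(\eta,\cdot)$, $\eta\in\R^d$, is
a known, jointly measurable family of densities. It may depend on the past, and
the set on which it is positive does not depend on $\eta$. On this set there is
a score $\vp_t(\eta,x)$, in the sense that
\begin{equation}\label{score}
\log\frac{g_t(\eta+y,x)}{g_t(\eta,x)}=\int_0^1y^T\vp_t(\eta+sy,x)\,ds
\qquad\mbox{for all }\eta,y .
\end{equation}
Let $E^\eta$ denote the integral against $g_t(\eta,x)\mu(dx)$. We take
$\vp_t(\eta)=\vp_t(\eta,X_t)$, assume that $E^\eta\vp_t(\eta)=0$, and let
$\gm_t(\eta)=E^\eta\vp_t(\eta)\vp_t^T(\eta)$ be the (finite) Fisher information.
The regularity condition is the following.
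\begin{description}
\item[(S)] Eventually, for all $\eta,\eta',\eta''$ within distance $1$ of $\eta_t$,
\begin{gather*}
\gm_t(\eta)\ge c\one,\qquad E^{\eta''}\|\vp_t(\eta)\|^4\le C,\\
E^{\eta''}\|\vp_t(\eta)-\vp_t(\eta')\|^2\le C\|\eta-\eta'\|^{2\alpha}.
\end{gather*}
\end{description}
Condition (S) implies (R) and (G) (Lemma A3). In this case $\Gm_t(\theta)-\one$
is the conditional Fisher information.

\section{Main results}

The first lemma is deterministic.

\begin{Lemma}
Suppose that (D) holds. Then $h_t\le q_t$, $L_t\to\infty$, and for all $k\ge0$
and $\ve>0$,
$$
q_tL_t^k\to0,\qquad \sum_tL_t^{-6}q_t<\infty,\qquad \sum_tq_t^{1+\ve}<\infty .
$$
\end{Lemma}
\pf Put $w_t=L_t^{-4}\le1$. For a finite set $S$ of times let
$G_t^S=\one+\sum_{s\le t,\,s\in S}w_sZ_sZ_s^T$. Then $G^S_t\le G_t$, and for
$t\in S$,
$$
\frac{\det G_t^S}{\det G_{t-1}^S}
=\det\left(\one+w_tZ_t^T(G_{t-1}^S)^{-1}Z_t\right)\ge1+w_tq_t .
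$$
Therefore
\begin{equation}\label{det}
\sum_{t\in S}\log(1+w_tq_t)\le m\log\Big(1+\sum_{t\in S}\|Z_t\|^2\Big).
\end{equation}
We claim that, with a constant $C_m$ depending only on $m$,
\begin{equation}\label{key}
\sum_{t:\,L_t\le n}\log(1+w_tq_t)\le C_mn,\qquad n\ge1 .
\end{equation}
By \eqref{det}, the times with $\ell_t\le n$ contribute at most $mn$. At every
other time with $L_t\le n$ we have $\|Z_t\|^2\le e^n$ and
$w_tq_t\ge n^{-4}e^{-n}$. If $S$ consists of $N$ such times, \eqref{det} gives
$$
\tfrac12Nn^{-4}e^{-n}\le m\log(1+Ne^n)\le m(Ne^n)^{1/2}.
$$
Hence there are at most $4m^2n^8e^{3n}$ such times, and a second use of
\eqref{det} proves \eqref{key}. Summing over the ranges $2^i\le L_t<2^{i+1}$, we
obtain
\begin{equation}\label{sum}
\sum_tL_t^{-2}\log(1+w_tq_t)<\infty .
\end{equation}

Consider the times with $\|Z_t\|\le B$. For each $\delta>0$, $L_t$ is bounded on
those of them at which $q_t\ge\delta$, so by \eqref{key} there are finitely many
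of these. Thus $q_t\to0$ along the times with $\|Z_t\|\le B$. Since
$L_t\le\log(e+B^2+1/q_t)$, also $q_tL_t^k\to0$ along them.

For the other times, note that $\ell_t^{-4}H_{t-1}\le G_{t-1}\le H_t$. The
second inequality gives $h_t\le q_t$ for all $t$. If $h_t\le1/2$, then
$H_{t-1}\ge H_t/2$, and the first inequality gives $q_t\le2\ell_t^4h_t$. By (D),
$q_tL_t^k\le q_t\ell_t^k\to0$ along the times with $\|Z_t\|>B$.

So $q_tL_t^k\to0$, and in particular $q_t\to0$ and $L_t\to\infty$. Now
\eqref{sum} gives $\sum L_t^{-6}q_t<\infty$. Finally, $q_t^\ve\le L_t^{-6}$
eventually. \epf

The next lemma bounds the forecast error of the pilot without a factor
$\log\Lambda_t$. It does not assert that $\bar\theta_t$ is consistent.

\begin{Lemma}
Suppose that (D) and (P) hold, and put $u_t=\bar\eta_t-\eta_t$. Then
$$
\|u_t\|^2\le Cq_t\qquad\mbox{for all }t .
$$
\end{Lemma}
\pf Put $V_t=\|\bar\theta_t-\theta\|_{G_t}^2$. Then $\|u_t\|^2\le q_tV_{t-1}$,
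so it suffices to show that $V_t$ is bounded. By \eqref{pilot},
$$
V_t\le V_{t-1}+L_t^{-4}\|u_t\|^2+2L_t^{-3}u_t^T\bar\vp_t(\bar\eta_t)
+L_t^{-6}q_t\|\bar\vp_t(\bar\eta_t)\|^2 .
$$
By (P), the conditional mean of the third term is eventually at most
$-2cL_t^{-7/2}\|u_t\|^2$. This outweighs the second term, because
$L_t\to\infty$. Since also $q_t\to0$, eventually
$$
E_{t-1}V_t\le V_{t-1}+CL_t^{-6}q_t(1+V_{t-1}).
$$
By Lemma 3.1, the predictable variables
$\beta_t=(E_{t-1}V_t-V_{t-1})^+/(1+V_{t-1})$ have a finite sum. The process
$(1+V_t)/\prod_{s\le t}(1+\beta_s)$ is a non-negative supermartingale, so $V_t$
converges. \epf

\begin{thm}
Suppose that (D), (P) and (R) hold, and let $0\le\delta<\alpha/2$.

\noindent{\bf (a)} For any initial values,
\begin{equation}\label{T1}
H_t^{-1/2}\Big(\Gm_t(\hat\theta_t-\theta)-\sum_{s=1}^t\psi_s(\theta)\Big)
=O(n_t^{-\delta}).
\end{equation}

\noindent{\bf (b)} Suppose also that (G) holds. Then, on the event
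$\{\lambda_t\to\infty\}$, we have $n_t\to\infty$,
$H_t^{-1/2}(\Gm_t-\Gm_t(\theta))H_t^{-1/2}\to0$, and
\begin{equation}\label{T1b}
\Gm_t^{1/2}(\hat\theta_t-\theta)=\Gm_t^{-1/2}\sum_{s=1}^t\psi_s(\theta)
+O(n_t^{-\delta}).
\end{equation}
\end{thm}
\pf We prove (a) here and (b) in Appendix A. Write $r_t=r_t(u_t)$. By
\eqref{main},
$$
\Gm_t(\hat\theta_t-\theta)=\Gm_{t-1}(\hat\theta_{t-1}-\theta)+\psi_t(\theta)+Z_tr_t .
$$
So the bracket in \eqref{T1} equals $\hat\theta_0-\theta+\sum_{s\le t}Z_sr_s$.
By \eqref{nt}, the first term contributes $O(n_t^{-1/2})$.

Divide the times into the levels
$$
S_1=\{t:q_t>e^{-1}\},\qquad S_j=\{t:e^{-j}<q_t\le e^{1-j}\},\quad j\ge2 .
$$
Membership of a level is predictable. Times with $q_t=0$ have $Z_t=0$ and can be
ignored. Put
$$
H_t^{(j)}=\one+\sum_{s\le t,\,s\in S_j}Z_sZ_s^T,\qquad
\Delta_j=\sup_t\Big\|(H_t^{(j)})^{-1/2}\sum_{s\le t,\,s\in S_j}Z_sr_s\Big\| .
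$$
Fix $\ve>0$ such that $2\delta(1+\ve)<\alpha-3\ve$. By Lemma 3.1, the number
$N_j$ of elements of $S_j$ is at most $Ce^{(1+\ve)j}$. Also
$\log(1+\|Z_t\|^2)\le L_t\le Ce^{\ve j}$ for $t\in S_j$, because $q_tL_t^k$ is
bounded for every $k$. For positive definite $A$ and $A'$,
\begin{equation}\label{logdet}
\tr\left(A^{-1}(A-A')\right)\le\log\det A-\log\det A' .
\end{equation}
Consequently
\begin{equation}\label{lev}
\sum_{t\in S_j}\tr\left(Z_t^T(H_t^{(j)})^{-1}Z_t\right)
\le m\log\Big(1+\sum_{t\in S_j}\|Z_t\|^2\Big)\le Ce^{\ve j}.
\end{equation}

We next show that
\begin{equation}\label{Dj}
\Delta_j^2\le Ce^{-(\alpha-3\ve)j}.
\end{equation}
Each $S_j$ is finite, so only large $j$ need to be considered. For such $j$, (R)
applies with $u=u_t$ at all $t\in S_j$, and Lemma 3.2 gives
$$
\|E_{t-1}r_t\|^2\le Ce^{-(1+\alpha)j},\qquad E_{t-1}\|r_t\|^2\le Ce^{-\alpha j}.
$$
By the Cauchy--Schwarz inequality,
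$$
\Big\|(H_t^{(j)})^{-1/2}\sum_{s\le t,\,s\in S_j}Z_sE_{s-1}r_s\Big\|^2
\le\sum_{s\in S_j}\|E_{s-1}r_s\|^2\le Ce^{-(\alpha-\ve)j}.
$$
Let $Y_t$ be the same squared norm with $r_s-E_{s-1}r_s$ in place of
$E_{s-1}r_s$. Since $H_t^{(j)}$ is predictable and non-decreasing,
$E_{t-1}Y_t\le Y_{t-1}+a_t$, where
$$
a_t=I\{t\in S_j\}\,\tr\left(Z_t^T(H_t^{(j)})^{-1}Z_t\right)E_{t-1}\|r_t\|^2 .
$$
By Lemma A1,
$$
P^\theta\Big\{\sup_tY_t>e^{-(\alpha-3\ve)j},\ \sum_ta_t\le e^{-(\alpha-2\ve)j}\Big\}
\le e^{-\ve j}.
$$
By \eqref{lev}, the second inequality in the braces holds for all large $j$. The
Borel--Cantelli lemma now gives \eqref{Dj}.

Finally, \eqref{nt} and $2\delta\le1$ imply that
$$
H_t^{(j)}\le\min\Big\{1,\frac{1+N_j}{n_t}\Big\}H_t
\le\Big(\frac{1+N_j}{n_t}\Big)^{2\delta}H_t .
$$
Therefore
$$
\Big\|H_t^{-1/2}\sum_{s\le t}Z_sr_s\Big\|
\le n_t^{-\delta}\sum_j(1+N_j)^\delta\Delta_j ,
$$
and the series converges by \eqref{Dj} and the choice of $\ve$. \epf

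Theorem 3.1 reduces the study of $\hat\theta_t$ to that of a linear statistic.
We record two consequences.

\begin{cor}
Suppose that (D), (P), (R) and (G) hold and that $\lambda_t\to\infty$. Suppose
also that $E_{t-1}\vp_t(\eta_t)=0$ and
$\sup_tE_{t-1}\|\vp_t(\eta_t)\|^\nu<\infty$ for some $\nu>2$.

\noindent{\bf (a)} $\|\hat\theta_t-\theta\|^2=O(\log\Lambda_t/\lambda_t)$.

\noindent{\bf (b)} Let $A_t$ be non-random positive definite matrices such that
$$
A_t^{-1}\Gm_t(\theta)A_t^{-1}\to\one,\qquad
A_t^{-1}\Big(\sum_{s\le t}E_{s-1}\psi_s(\theta)\psi_s^T(\theta)\Big)A_t^{-1}\to\Sigma
$$
in probability, with $\Sigma$ non-random. Then $A_t(\hat\theta_t-\theta)$
converges in law to ${\cal N}(0,\Sigma)$.
\end{cor}
\pf See Appendix A.
\medskip

We turn to the likelihood case. Put $\hat\eta_t=Z_t^T\hat\theta_{t-1}$, and let
$Q$ be the law on $(\Omega,\cf)$ under which $X_t$ has the conditional density
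$g_t(\hat\eta_t,\cdot)$. Thus $Q$ generates each observation from the current
estimate.

\begin{thm}
In the likelihood case, suppose that (D), (P) and (S) hold for every $\theta$ in
a Borel set $\Theta\subset\R^m$.

\noindent{\bf (a)} If $A\in\cf$ and $Q(A)=0$, then $P^\theta(A)=0$ for Lebesgue
almost every $\theta\in\Theta$.

\noindent{\bf (b)} For almost every $\theta\in\Theta$, $P^\theta$-almost surely,
$\hat\theta_t$ has a finite limit $\hat\theta_\infty$, and
$$
\sum_t\|Z_t^T(\hat\theta_\infty-\theta)\|^2<\infty,\qquad
\lambda_t^\delta(\hat\theta_t-\hat\theta_\infty)\to0\quad\mbox{for all }\delta<1/2 .
$$
In particular, $\hat\theta_t\to\theta$ on the event $\{\lambda_t\to\infty\}$.
\end{thm}

The proof uses a guarded version of $Q$. Fix $\kappa$ with
$1/(2+\alpha)<\kappa<1/2$, and put
$$
v_t=\hat\eta_t-\bar\eta_t,\qquad J_t=I\{\|v_t\|\le q_t^\kappa\},\qquad
\tilde\eta_t=\bar\eta_t+J_tv_t .
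$$
Let $\tilde Q$ be the law with conditional densities $g_t(\tilde\eta_t,\cdot)$.
Let $p_t$ be the density of ${\cal N}(\hat\theta_t,\Gm_t^{-1})$, and define
$$
R_t(\theta)=\sum_{s=1}^t\log\frac{g_s(Z_s^T\theta,X_s)}{g_s(\tilde\eta_s,X_s)}
-\log p_t(\theta).
$$
If $\tilde Q$ were a Bayes mixture and $p_t$ its posterior density, then
$R_t(\theta)$ would not depend on $t$. The following one-sided substitute has no
exceptional values of $\theta$.

\begin{prop}
Under the conditions of Theorem 3.2, $\sup_tR_t(\theta)<\infty$
$P^\theta$-almost surely for every $\theta\in\Theta$.
\end{prop}
\pf See Appendix A.
\medskip

\noindent{\bf Proof of Theorem 3.2.} By (S) and Lemmas 3.1 and 3.2,
$\gm_t(\bar\eta_t)\ge c\one$ eventually. Hence $\Gm_t\ge cH_t\ge cG_t$ for all
$t$. Put $W_t=\|\hat\theta_t-\theta\|_{\Gm_t}^2$ and
$\Omega_k^\theta=\{\sup_tR_t(\theta)\le k\}$. By Proposition 3.1,
$P^\theta(\Omega_k^\theta)\to1$ as $k\to\infty$. On $\cf_t$, the density of
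$P^\theta$ with respect to $\tilde Q$ is $e^{R_t(\theta)}p_t(\theta)$. So, for
any non-negative function $F(\theta,\omega)$ which is jointly measurable and
depends only on $\theta$ and $X_1,\dots,X_t$,
\begin{equation}\label{dom}
\int_\Theta E_\theta\left[F\,I\{\Omega_k^\theta\}\right]d\theta
\le e^kE_{\tilde Q}\int F\,p_t(\theta)\,d\theta .
\end{equation}

We first show that the guard acts only finitely often. Apply \eqref{dom} at time
$t-1$ to
$$
F=q_t^2\,I\Big\{\sum_{s\le t}q_s^2\le k\Big\}\,e^{W_{t-1}/4},
$$
and sum over $t$. Since $\int e^{W_{t-1}/4}p_{t-1}(\theta)\,d\theta=2^{m/2}$,
the total is at most $ke^k2^{m/2}$. As $k$ is arbitrary and $\sum q_t^2<\infty$,
we conclude that $\sum q_t^2e^{W_{t-1}/4}<\infty$ $P^\theta$-almost surely, for
almost every $\theta\in\Theta$. For these $\theta$, eventually, if $q_t>0$,
$$
\|\hat\eta_t-\eta_t\|^2\le Cq_tW_{t-1}\le Cq_t\log(1/q_t).
$$
Together with Lemma 3.2 and $\kappa<1/2$, this shows that $J_t=1$ eventually.

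Now take $F=I\{A\}$ in \eqref{dom}. The finite measure
$A\mapsto\int_\Theta P^\theta(A\cap\Omega_k^\theta)\,d\theta$ is at most
$e^k\tilde Q$ on each $\cf_t$, and therefore on $\cf$. Hence a $\tilde Q$-null
set is $P^\theta$-null for almost every $\theta\in\Theta$. Let $Q_n$ be the law
which uses $\tilde\eta_t$ for $t\le n$ and $\hat\eta_t$ for $t>n$. Then
$Q_n\ll Q$, and $Q_n$ agrees with $\tilde Q$ on the measurable subsets of
$D_n=\{J_t=1\mbox{ for all }t>n\}$. So $Q(A)=0$ implies that
$\tilde Q(A\cap D_n)=0$ for all $n$. Since $P^\theta(\cup_nD_n)=1$ for almost
every $\theta\in\Theta$, this proves (a).

To prove (b), write \eqref{main} as
$$
\hat\theta_t-\hat\theta_{t-1}=\Gm_t^{-1}Z_te_t,\qquad
e_t=\vp_t(\bar\eta_t)-\gm_t(\bar\eta_t)v_t .
$$
Fix $0\le\delta<1/2$. Put $\tau_t=\tr\Gm_t^{-1}$ and
$M_t=\tau_{t-1}^{-\delta}\Gm_t^{-1}Z_t$, which is predictable. Let $\sigma_t^2$
and $b_t$ be the conditional expectations of $\|e_t\|^2$ and $e_t$ under $Q$,
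with $b_t=0$ if $\sigma_t^2=\infty$. By the martingale convergence theorem,
$\sum M_te_t$ converges $Q$-almost surely on the event
\begin{equation}\label{ev}
\Big\{\sum\|M_t\|^2<\infty,\quad\sum\|b_t\|^2<\infty,\quad
\limsup\sigma_t^2<\infty\Big\}.
\end{equation}
This event has $P^\theta$-probability one for almost every $\theta\in\Theta$.
Indeed,
$\Gm_{t-1}^{-1}-\Gm_t^{-1}\ge\Gm_t^{-1}(\Gm_t-\Gm_{t-1})\Gm_t^{-1}$, so
eventually
$$
\|M_t\|^2\le C\tau_{t-1}^{-2\delta}(\tau_{t-1}-\tau_t)
\le C\int_{\tau_t}^{\tau_{t-1}}x^{-2\delta}dx .
$$
Also, eventually $\|v_t\|\le q_t^\kappa$. Hence (S) and (A2) give
$\sigma_t^2\le C$ and $\|b_t\|^2\le Cq_t^{2\kappa(1+\alpha)}$, which is
summable. By (a), $\sum M_te_t$ converges $P^\theta$-almost surely for almost
every $\theta\in\Theta$. Since $\tau_t$ is non-increasing, summation by parts
shows that $\hat\theta_t=\hat\theta_0+\sum_{s\le t}\tau_{s-1}^\delta M_se_s$
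converges, and that $\hat\theta_\infty-\hat\theta_t=o(\tau_t^\delta)$. Here
$\tau_t\le C/\lambda_t$, and it is enough to consider rational $\delta$.

It remains to identify the limit. With $F=W_t$, the right hand side of
\eqref{dom} is $me^k$. By Fatou's lemma, $\liminf W_t<\infty$ $P^\theta$-almost
surely for almost every $\theta\in\Theta$. For $s\le t$ we have
$\|\hat\theta_t-\theta\|_{\Gm_s}^2\le W_t$. Letting $t\to\infty$, we get
$$
c\|\hat\theta_\infty-\theta\|_{H_s}^2\le\liminf_tW_t\qquad\mbox{for all }s,
$$
which completes the proof. \epf

\noindent{\bf Remark 3.1}

\noindent{\bf (i)} If $\gm_t$ is predictable, \eqref{T1b} is local asymptotic
linearity in the sense of Sharia (2007), with the norming $\Gm_t^{1/2}$. It
holds almost surely and with a rate. The matrix $\Gm_t(\theta)$ is the
normalising sequence recommended there.

\smallskip
\noindent{\bf (ii)} Let $f_t$ be any other sequence of forecast densities. The
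product $\prod_{s\le t}f_s(X_s)/g_s(\hat\eta_s,X_s)$ is a non-negative
$Q$-supermartingale. By Theorem 3.2(a), it is bounded $P^\theta$-almost surely
for almost every $\theta\in\Theta$. So, outside a null set of parameters, no
forecasting method beats the plug-in forecasts by more than a bounded amount of
log-likelihood. This is Dawid's (1984) notion of efficiency.

\smallskip
\noindent{\bf (iii)} Theorem 3.2 makes no assumption of excitation. In
particular, the design may be computed from $\hat\theta_{t-1}$ as if this were
the true value. Part (b) then says that the estimates settle down at a value
whose predictions along the design are asymptotically correct.

\section{Special models and examples}

\noindent{\large\bf 4.1.} {\bf Regression with i.i.d.\ errors.} Let $d=1$ and
$Y_t=Z_t^T\theta+\xi_t$, where the $\xi_t$ are identically distributed and
$\xi_t$ is independent of $\cf_{t-1}$. If the errors have mean zero and finite
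variance, then $\bar\vp_t(\eta)=Y_t-\eta$ satisfies (P). For bounded regressors
no moments are needed (see Proposition 4.3).

Take $\vp_t(\eta)=\chi(Y_t-\eta)$ and put $b(x)=E\chi(\xi_1+x)$. Suppose that
$b'$ is Lipschitz near zero and that $\gm=b'(0)>0$, and take
$\gm_t(\eta)\equiv\gm$. Then (G) holds, and
$$
r_t(u)=\chi(\xi_t-u)-\chi(\xi_t)+\gm u,\qquad E_{t-1}r_t(u)=O(u^2).
$$
If $\chi$ is Lipschitz, (R) holds with $\alpha=1$. This includes the Huber
function and Hampel's redescending function when the errors have a bounded
density. For $\chi=\sign$ and a density which is positive and Lipschitz near
zero, (R) holds with $\alpha=1/2$. If $\chi'$ is non-negative, bounded and
Lipschitz, one can take $\gm_t(\eta)=\chi'(Y_t-\eta)$ instead. Then
$|r_t(u)|\le Cu^2$, and the error distribution need not be known.

The i.i.d.\ scheme is the case $Z_t=1$, $n_t=t+1$. Put
$$
\theta_t^*(\theta)=\theta+(1+\gm t)^{-1}\sum_{s\le t}\chi(Y_s-\theta).
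$$
Theorem 3.1 gives $\hat\theta_t-\theta_t^*(\theta)=O(t^{-1/2-\delta})$ for
$\delta<\alpha/2$. The exponent cannot be improved, even without recursion.

\begin{prop}
Let the $Y_t$ be i.i.d.\ ${\cal N}(\theta,1)$, and let $\chi$ be the Huber
function ($\alpha=1$) or the sign function ($\alpha=1/2$). There is no estimator
$T_t$ such that $U_t(\theta)=t^{(1+\alpha)/2}(T_t-\theta_t^*(\theta))$ tends to
zero in $P^\theta$-probability for every $\theta$.
\end{prop}
\pf We use an argument of Bahadur (1964). Suppose that there is such an
estimator, and put $\pi_t(\theta)=E_\theta\min(1,|U_t(\theta)|)$. By dominated
convergence, $\int_0^1\pi_t(\theta+t^{-1/2})\,d\theta\to0$. So
$\pi_t(\theta+t^{-1/2})\to0$ along a subsequence, for some $\theta$. By
contiguity, $U_t(\theta)-U_t(\theta+t^{-1/2})\to0$ in $P^\theta$-probability
along it. Up to a non-random term, this difference is
$$
\frac{t^{(1+\alpha)/2}}{1+\gm t}\sum_{s\le t}\left[\chi(\xi_s-t^{-1/2})-\chi(\xi_s)\right].
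$$
In both cases, after centring, this has a non-degenerate normal limit by
Lindeberg's theorem. This is a contradiction. \epf

\noindent{\large\bf 4.2.} {\bf Linear procedures and the $M$-estimator.} If
$\vp_t(\eta)=Y_t-\eta$ and $\gm_t=1$, the pilot cancels from \eqref{main}, and
we obtain recursive least squares. For Gaussian errors, the convergence
statements in Theorem 3.2(b) are then those of Sternby (1977) and Kumar (1990),
which in this case do not need (D).

Recall the example of Lai and Wei (1982). Let $Y_n=\theta_1+\theta_2x_n+\xi_n$
with i.i.d.\ standard normal errors. Take $x_1=0$ and
$x_{n+1}=\bar x_n+\bar Y_n$, where here the bars denote averages. They show that
at $\theta=0$, almost surely, $x_n$ converges,
$\sum_{i\le n}(x_i-\bar x_n)^2\sim\log n$, and the least squares estimate of
$\theta_2$ tends to $-1$. If $x_n$ is clipped at a large fixed level, this
persists with positive probability. So the null set in Theorem 3.2(b) cannot be
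omitted (see also Nassiri-Toussi and Ren (1994)).

A modification separates the recursive estimator from the non-recursive one.

\begin{prop}
There is a regression model with Gaussian errors, bounded regressors and
monotone Lipschitz functions $\vp_t$ with the following property. At $\theta=0$,
all the conditions of Theorem 3.1 hold with $\alpha=1$, and
$\lambda_t\to\infty$. But if $\hat\theta_t$ is replaced by the root
$\tilde\theta_t$ of $\sum_{s\le t}\psi_s(v)=0$, the norm of the left hand side
of \eqref{T1} tends to infinity almost surely.
\end{prop}
\pf Between the observations of the example, insert further observations
$Y_i'=\theta_2+\xi_i'$ with the regressor $z=(0,1)^T$. The rule for $x_n$
ignores them. Arrange that their number is $k\sim(\log n)^{3/4}$ when there are
$n$ original observations. Use the least squares function for the original
observations. For the inserted ones, use the Huber function $\chi$ and
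$\gm=E\chi'(\xi_1)$. The conditions hold as in Section 4.1.

Let $A$ be the sum of $Z_sZ_s^T$ over the original observations. Then
$\det A\sim n\log n$ and $\tr A=O(n)$. Hence $\|A^{-1}\|=O(1/\log n)$ and
$\lambda_t\to\infty$. Since $\chi$ is bounded, $\tilde\theta_t$ differs from the
least squares estimate of the example by $O(k/\log n)$. So it is bounded, and
its second component $\tilde\theta_{t2}$ tends to $-1$. We have
$\Gm_t=\one+A+\gm kzz^T$, and the estimating equation gives
\begin{align*}
\Gm_t\tilde\theta_t-\sum_{s\le t}\psi_s(0)
&=\tilde\theta_t+z\sum_{i\le k}
\left[\chi(\xi_i'-\tilde\theta_{t2})-\chi(\xi_i')+\gm\tilde\theta_{t2}\right]\\
&=O(1)+k\left(E\chi(\xi_1+1)-\gm+o(1)\right)z .
\end{align*}
Here $E\chi(\xi_1+1)=\int_0^1E\chi'(\xi_1+x)\,dx<\gm$. With $a=(-\bar x_n,1)^T$
we have $a^Tz=1$, and so $z^TH_t^{-1}z\ge1/(a^TH_ta)\ge c/\log n$. The norm in
question is therefore eventually at least $c(\log n)^{1/4}$. \epf

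\noindent{\large\bf 4.3.} {\bf Exponential families and binary responses.} Let
$d=1$ and $\sup_t\|Z_t\|<\infty$. In many models the natural monotone estimating
function is bounded. The factor $L_t^{-1/2}$ in (P) makes it possible to use
such a function without a prior bound on $\theta$. Let $[\eta]_t$ be the point
of $[-L_t^{1/2},L_t^{1/2}]$ nearest to $\eta$.

\begin{prop}
Suppose that $k_t(\eta)$ is $\cf_t$-measurable and that, for all $t$ and $u$,
$$
\sign(u)\,E_{t-1}k_t(\eta_t+u)\le-c\min(|u|,1),\qquad E_{t-1}k_t^2(\eta_t+u)\le C .
$$
Then $\bar\vp_t(\eta)=k_t([\eta]_t)+[\eta]_t-\eta$ satisfies (P).
\end{prop}
\pf By Lemma 3.1, eventually $|\eta_t|<L_t^{1/2}$. For $u\ne0$ put
$u_1=[\eta_t+u]_t-\eta_t$ and $u_2=u-u_1$. Then $uu_1>0$, $uu_2\ge0$ and
$|u_1|\le2L_t^{1/2}$. Also $\bar\vp_t(\eta_t+u)=k_t(\eta_t+u_1)-u_2$. Its
conditional second moment is at most $2C+2u^2$, and
$$
\sign(u)\,E_{t-1}\bar\vp_t(\eta_t+u)\le-\frac{c|u_1|}{2L_t^{1/2}}-|u_2| .
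$$
This gives (P). \epf

In the following models the conditional density of the response $Y_t$ is
$g(\eta_t,\cdot)$, and the conditional law of the rest of $X_t$ is known and
free of $\theta$. Since $\eta_t$ is bounded, (S) and the hypothesis of
Proposition 4.3 follow directly from the formulae.

\smallskip
\noindent{\bf (i)} Let $g(\eta,y)=\exp(\eta y-\beta(\eta))$, where $\beta$ is
finite on $\R$ and $\beta''>0$. Logistic and Poisson regression are of this
form. Here $\vp_t(\eta)=Y_t-\beta'(\eta)$, $\gm_t=\beta''$ and $\alpha=1$. Take
$k_t(\eta)=\arctan Y_t-E^\eta\arctan Y$. The derivative of $E^\eta\arctan Y$ is
the covariance of $\arctan Y$ and $Y$, which is positive and continuous.

\smallskip
\noindent{\bf (ii)} Let $Y_t\in\{0,1\}$ have success probability $F(\eta_t)$,
where $F$ is twice continuously differentiable and $F'>0$. Here $\alpha=1$, and
we take $k_t(\eta)=Y_t-F(\eta)$.

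\smallskip
\noindent{\bf (iii)} Let $g(\eta,y)=g_0(y-\eta)$, where $g_0$ is a logistic,
Student or Cauchy density ($\alpha=1$), or the Laplace density ($\alpha=1/2$).
Take $k_t(\eta)=\sign(Y_t-\eta)$.

\begin{cor}
In the models (i)--(iii), let the regressors be chosen by any rule which keeps
them bounded. For every $\theta\in\R^m$, the expansion \eqref{T1b} holds on
$\{\lambda_t\to\infty\}$ with remainder $O(\lambda_t^{-\delta})$, for all
$\delta<\alpha/2$. For almost every $\theta\in\R^m$, the estimator converges
almost surely, and $\lambda_t^\delta(\hat\theta_t-\theta)\to0$ on
$\{\lambda_t\to\infty\}$ for all $\delta<1/2$.
\end{cor}

\noindent{\large\bf 4.4.} {\bf AR(m) process.} Let $X_t=Z_t^T\theta+\xi_t$ with
$Z_t=(X_{t-1},\dots,X_{t-m})^T$ and fixed initial values. Suppose that the
$\xi_t$ are i.i.d.\ with mean zero and positive variance, and that
$E|\xi_1|^\nu<\infty$ for some $\nu>2$.

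\begin{prop}
Suppose that all roots of $z^m-\theta_1z^{m-1}-\dots-\theta_m$ lie in the closed
unit disc. Then (D) holds, and $n_t\ge ct^\ve$ with $\ve=(1-2/\nu)/(2m+1)$.
\end{prop}
\pf See Appendix A.
\medskip

So, for each function $\chi$ of Section 4.1, one and the same recursion is
almost surely asymptotically linear at every non-explosive $\theta$. Unit roots
of any multiplicity are included.

The recursion \eqref{old} does not have this property. Take $m=1$, $\theta=1$, a
bounded $\chi$, and the normalising sequence $\gm H_t$. The total distance
travelled by \eqref{old} is at most
$$
T=\frac{\sup|\chi|}{\gm}\sum_t\frac{|X_{t-1}|}{H_t}.
$$
By the Cauchy--Schwarz inequality, the terms with $2^i<t\le2^{i+1}$ have a sum
of at most $2^{i/2}H_{2^i}^{-1/2}$. For a random walk, eventually
$H_t\ge ct^2/\log\log t$ (Donsker and Varadhan (1977); see also Lai and Wei
(1982)). Hence $T<\infty$. Since $T$ does not depend on the starting point, the
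probability that \eqref{old} converges to $\theta$ tends to zero as
$|\hat\theta_0|\to\infty$.

\medskip
\noindent{\large\bf 4.5.} {\bf A curved model.} The linear predictor cannot be
replaced by an arbitrary smooth function of $\theta$. Let $X_t=\theta_1+\xi_t$
if $t$ is a cube, and $X_t=\theta_2+\theta_1^2+\xi_t$ otherwise, with i.i.d.\
standard normal errors. The smallest eigenvalue of the Fisher information
$I_t(\theta)$ is of order $t^{1/3}$. Let $\theta_t^*$ be $\theta$ plus
$I_t^{-1}(\theta)$ times the score. We claim that no estimator $T_t$ satisfies
$I_t^{1/2}(\theta)(T_t-\theta_t^*)\to0$ in probability for every $\theta$.

Let $\bar X_t$ be the mean of the observations of the second kind, and put
$a=(2\theta_1,1)^T$. Then $a^T\theta_t^*=\theta_1^2+\bar X_t$, and
$I_t(\theta)\ge(t/2)aa^T$ for $t\ge2$. So such an estimator would satisfy
\begin{equation}\label{par}
|\theta_1^2-2T_{t1}\theta_1+\bar X_t-T_{t2}|\le t^{-1/2}
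\end{equation}
with probability tending to one. The same would hold under the prior which makes
$\theta_1$ and $\theta_2+\theta_1^2$ independent and standard normal. Given the
data, \eqref{par} confines $\theta_1$ to a set of length at most $4t^{-1/4}$,
while its posterior density is $O(t^{1/6})$. So the probability of \eqref{par}
tends to zero, which proves the claim.

\section{Concluding remarks}

For models with a linear predictor, asymptotic linearity of a recursive
estimator does not have to be derived from consistency and a rate of
convergence. It follows from a bound on forecast errors, and the weights
\eqref{L} provide this bound for every bounded design. Ergodicity is needed only
afterwards, to find a limit law for the linear statistic. In the likelihood
case, the same bound shows that the normal density with mean $\hat\theta_t$ and
precision $\Gm_t$ can stand in for a posterior density, and this gives
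convergence at almost every parameter.

Some restrictions remain. The pilot needs a monotone estimating function.
Condition (D) excludes explosive processes, for which $n_t$ does not tend to
infinity. For a discontinuous $\chi$, the constant $\gm$ has to be known. The
results are asymptotic, and the powers of $L_t$ in \eqref{pilot} have not been
tuned for samples of moderate size.

\newpage
\begin{center}
{\large\bf APPENDIX A}
\end{center}

We use the following standard fact (Shiryayev (1984), Ch.\ VII, \S5). A sum of
martingale differences with finite conditional variances converges on the event
where the sum of these variances is finite. On the complement, it is of smaller
order than the sum of the variances. If conditional second moments are infinite
at finitely many times, those terms can be removed by a predictable indicator.

\medskip
\noindent{\bf Lemma A1} {\it Let $Y_t\ge0$ be adapted, with $Y_0=0$ and
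$E_{t-1}Y_t\le Y_{t-1}+a_t$, where $a_t\ge0$ is predictable. Then for $x,y>0$,}
$$
P^\theta\Big\{\sup_tY_t>x,\ \sum_ta_t\le y\Big\}\le y/x .
$$
\pf Let $\tau=\sup\{t:\sum_{s\le t}a_s\le y\}$, which is a stopping time. The
process $Y_{t\wedge\tau}+y-\sum_{s\le t\wedge\tau}a_s$ is a non-negative
supermartingale starting at $y$. Apply the maximal inequality. \epf

\noindent{\bf Lemma A2} {\it Let $Y_t$ be adapted, and let $a_t,b_t\ge0$ with
$\sum b_t<\infty$. Suppose that eventually
$$
E_{t-1}Y_t\le-ca_t+b_t,\qquad E_{t-1}(Y_t-E_{t-1}Y_t)^2\le Ca_t+b_t .
$$
Then $\sup_t\sum_{s\le t}Y_s<\infty$.}

\smallskip
\pf By the fact above, the sum of the centred terms either converges or is
$o(\sum_{s\le t}a_s)$. The sum of the conditional means is at most
$C-c\sum_{s\le t}a_s$. \epf

\noindent{\bf Proof of Theorem 3.1(b).} We work on the event
$\{\lambda_t\to\infty\}$. For $s\le t$ we have
$\tr(Z_s^TH_t^{-1}Z_s)\le\min(h_s,\|Z_s\|^2/\lambda_t)$. Since $h_s\to0$ by
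Lemma 3.1, the maximum over $s\le t$ tends to zero. Hence $n_t\to\infty$.

Write $\gm_s(\bar\eta_s)-\gm_s^\theta=\beta_s+\zeta_s$, where $\beta_s$ is the
conditional mean. Both matrices are symmetric. By (G) and Lemma 3.2,
$\beta_s\to0$ and $E_{s-1}\|\zeta_s\|^2\le C$. Fix $n$ and consider
$$
\Xi_t=H_t^{-1/2}(\Gm_t-\Gm_t(\theta))H_t^{-1/2}
=H_t^{-1/2}\Big(\sum_{s\le t}Z_s(\beta_s+\zeta_s)Z_s^T\Big)H_t^{-1/2}.
$$
The terms with $s\le n$ tend to zero. The terms $\beta_s$ with $s>n$ contribute
at most $\sqrt m\sup_{s>n}\|\beta_s\|$ in norm. Let $Y_t^{(n)}$ be the squared
norm of the contribution of the terms $\zeta_s$ with $s>n$. For a symmetric $A$,
the quantity $\tr(H^{-1}AH^{-1}A)$ is non-increasing in $H$. Therefore
$$
E_{t-1}Y_t^{(n)}\le Y_{t-1}^{(n)}+I\{t>n\}\,h_t^2E_{t-1}\|\zeta_t\|^2 .
$$
Since $\sum h_t^2<\infty$, Lemma A1 shows that $\sup_tY_t^{(n)}\to0$ in
probability as $n\to\infty$. As $\limsup\|\Xi_t\|$ does not depend on $n$, it is
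zero. It follows that $\Gm_t\ge cH_t$, and so \eqref{T1} implies \eqref{T1b}.
\epf

\noindent{\bf Proof of Corollary 3.1.} Lemma 1 of Lai and Wei (1982) gives the
following bound. Let $x_s$ be predictable vectors, and let $\epsilon_s$ be
martingale differences whose conditional moments of some order greater than two
are almost surely bounded. If $A=\one+\sum_{s\le t}x_sx_s^T$, then
$\|A^{-1/2}\sum_{s\le t}x_s\epsilon_s\|^2=O(1+\log\lambda_{\max}(A))$. Apply
this to each column of $Z_s$, and note that $A\le H_t$. We obtain
$\|H_t^{-1/2}\sum_{s\le t}\psi_s(\theta)\|^2=O(\log\Lambda_t)$. Now (a) follows
from \eqref{T1b} and $\Gm_t\ge cH_t$.

In (b), the matrix $A_t^{-1}H_t^{1/2}$ is bounded in probability, because
$H_t\le C\Gm_t(\theta)$. By Theorem 3.1, in probability,
$$
A_t^{-1}\Gm_tA_t^{-1}\to\one,\qquad
A_t^{-1}\Gm_t(\hat\theta_t-\theta)-A_t^{-1}\sum_{s\le t}\psi_s(\theta)\to0 .
$$
Also $\sum_{s\le t}\|H_t^{-1/2}Z_s\|^\nu\le m(d/n_t)^{(\nu-2)/2}\to0$, which
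gives the conditional Lyapunov condition. The martingale central limit theorem
(Hall and Heyde (1980), Ch.\ 3) completes the proof. \epf

\noindent{\bf Lemma A3} {\it Suppose that (S) holds. Eventually, for all
$\eta,\eta',\eta''$ within distance $1$ of $\eta_t$ and within distance $\Delta$
of each other,
$$
\|E^{\eta''}\vp_t(\eta)\vp_t^T(\eta')-\gm_t(\eta)\|+\|\gm_t(\eta')-\gm_t(\eta)\|
\le C\Delta^\alpha,
\leqno{\rm(A1)}
$$
$$
\|E^{\eta'}\vp_t(\eta)-\gm_t(\eta)(\eta'-\eta)\|\le C\|\eta'-\eta\|^{1+\alpha}.
\leqno{\rm(A2)}
$$
In particular, (R) and (G) hold.}

\smallskip
\pf Let $k$ be a function of $x$ whose second moment under $E^{\eta''}$ is
bounded on the unit ball about $\eta_t$. By \eqref{score} and Fubini's theorem,
for $\eta$ and $\eta+y$ in this ball,
$$
E^{\eta+y}k-E^\eta k=\int_0^1E^{\eta+sy}\left[k\;\vp_t^T(\eta+sy)y\right]ds .
\leqno{\rm(A3)}
$$
With $k=\vp_t(\eta)\vp_t^T(\eta)$, this gives
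$E^{\eta''}\vp_t(\eta)\vp_t^T(\eta)=\gm_t(\eta)+O(\Delta)$. By (S) and the
Cauchy--Schwarz inequality, replacing one or both factors $\vp_t(\eta)$ by
$\vp_t(\eta')$ changes the left hand side by $O(\Delta^\alpha)$. This proves
(A1); for its second term take $\eta''=\eta'$. Now (A3) with $k=\vp_t(\eta)$,
together with (A1), gives (A2).

Taking $\eta=\eta_t+u$ and $\eta'=\eta_t$ in (A2), we get the first inequality
in (R). The second, and (G), follow from (S) and (A1). \epf

\noindent{\bf Proof of Proposition 3.1.} Fix $t$ and drop it from the notation.
Write $\vp=\vp_t(\bar\eta_t)$, $\gm=\gm_t(\bar\eta_t)$ and
$K=Z_t^T\Gm_t^{-1}Z_t$, and put
$$
A(x)=x^T\vp-\tfrac12x^T\gm x,\qquad
\rho(x)=\log\frac{g_t(\bar\eta_t+x,X_t)}{g_t(\bar\eta_t,X_t)}-A(x).
$$
Since $Z_t^T(\hat\theta_{t-1}-\theta)=u+v$, the recursion \eqref{main} gives,
for $W_t=\|\hat\theta_t-\theta\|_{\Gm_t}^2$,
\begin{align*}
W_t-W_{t-1}&=(u+v)^T\gm(u+v)+2(u+v)^T(\vp-\gm v)+\|\vp-\gm v\|_K^2\\
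&=2A(v)-2A(-u)+\|\vp-\gm v\|_K^2 .
\end{align*}
Up to a constant, $-2\log p_t(\theta)=W_t-\log\det\Gm_t$. By \eqref{logdet}, the
increment of $\log\det\Gm_t$ is at least $\tr(K\gm)$. Finally,
$$
\log\frac{g_t(\eta_t,X_t)}{g_t(\tilde\eta_t,X_t)}
=A(-u)+\rho(-u)-J\left(A(v)+\rho(v)\right).
$$
Combining these, we obtain
$$
R_t(\theta)-R_{t-1}(\theta)\le\rho(-u)-J\rho(v)+\tfrac12\zeta+\omega,
\leqno{\rm(A4)}
$$
where
$$
\zeta=\vp^TK\vp-\tr(K\gm),\qquad
\omega=(1-J)A(v)-\vp^TK\gm v+\tfrac12v^T\gm K\gm v .
$$

We bound the conditional moments of these terms for large $t$. The variables
$u,v,J,K$ and $\gm$ are predictable. We have $c\one\le\gm\le C\one$ and
$\Gm_t\ge cH_t$, so that $\|K\|\le Ch_t\le Cq$. Also
$\|u\|\le Cq^{1/2}\le q^\kappa$. Put $p=\kappa(2+\alpha)$, so that
$1<p\le\min(1+\alpha/2,\,1+\kappa)$.

Let $\|x\|\le q^\kappa$. By \eqref{score},
$$
\rho(x)=\int_0^1x^T\left[\vp_t(\bar\eta_t+sx)-\vp+s\gm x\right]ds .
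$$
By (A1) and (A2), $E_{t-1}\vp_t(\eta_t+y)=-\gm y+O(q^{\kappa(1+\alpha)})$ for
$\|y\|\le2q^\kappa$. Use this with $y=u+sx$ and $y=u$, and use (S) for the
second moment. We get
$$
|E_{t-1}\rho(x)|\le Cq^p,\qquad
E_{t-1}\rho^2(x)\le Cq^{\kappa(2+2\alpha)}\le Cq^p .
$$
This covers the first two terms in (A4). By (A1) and (S),
$$
|E_{t-1}\zeta|\le Cq\|u\|^\alpha\le Cq^p,\qquad E_{t-1}\zeta^2\le Cq^2\le Cq^p .
$$
If $J=1$, then $(E_{t-1}\omega^2)^{1/2}\le Cq^{1+\kappa}\le Cq^p$. If $J=0$,
then $\|v\|>q^\kappa$, and so
$\|E_{t-1}\vp\|\le C\|u\|\le Cq^{1/2-\kappa}\|v\|$. In this case
$$
E_{t-1}\omega\le-\tfrac12v^T\gm v+C(q^{1/2-\kappa}+q)\|v\|^2\le-c\|v\|^2 ,
$$
and the conditional variance of $\omega$ is at most $C\|v\|^2$.

So the right hand side of (A4) satisfies the conditions of Lemma A2, with
$a_t=(1-J_t)\|v_t\|^2$ and $b_t=Cq_t^p$. The sequence $b_t$ is summable by Lemma
3.1. \epf

\noindent{\bf Proof of Proposition 4.4.} Let $U$ be the backward shift and
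$z_1,\dots,z_m$ the roots, and put $\Phi(U)=\prod_j(1-z_jU)$. Set $X_s=0$ before
the initial values, and define $\xi_s=\Phi(U)X_s$ for all integers $s$. The
moment assumption gives $\max_{s\le t}|\xi_s|\le Ct^{1/\nu}$. It follows that
$X_t$ grows at most polynomially, and so $\ell_t=O(\log t)$. We also use the
result of Lai and Wei (1983) that $\liminf\lambda_t/t>0$ for any autoregression
with such errors.

For a unit vector $a$ put $y_s=a^TZ_s$. Uniformly in $a$, for $s\le t$,
$$
|\Phi(U)y_s|\le Ct^{1/\nu},\qquad
\sum_{-\infty<i\le t}y_i^2\le C\,a^TH_ta,\qquad t\le C\,a^TH_ta .
$$
For an integer $k\ge1$ put $F_j=k^{-1}\sum_{i=0}^{k-1}(z_jU)^i$. Its
coefficients have $\ell^1$-norm at most $1$ and $\ell^2$-norm at most
$k^{-1/2}$. Therefore the coefficients of $1-\prod_j(1-F_j)$ have $\ell^2$-norm
at most $2^mk^{-1/2}$. On the other hand, $1-F_j$ is the product of $1-z_jU$ and
a polynomial whose coefficients have $\ell^1$-norm at most $k$. So
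$\prod_j(1-F_j)$ is the product of $\Phi(U)$ and a polynomial whose coefficients
have $\ell^1$-norm at most $k^m$. Apply the two operators to $y_s$ and add the
results. For $s\le t$ this gives
$$
y_s^2\le C\left(k^{-1}+k^{2m}t^{2/\nu-1}\right)a^TH_ta .
$$
With $k=\lceil t^\ve\rceil$ we obtain $n_t\ge ct^\ve$. Since $h_t\le1/n_t$ and
$\ell_t=O(\log t)$, condition (D) follows. \epf

\bigskip
\begin{center}
{\Large{\bf REFERENCES}}
\end{center}
\begin{description}
\item Auer, P. (2002). Using confidence bounds for exploitation-exploration
trade-offs. {\it J. Mach. Learn. Res.} {\bf 3}, 397--422.
\item Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances.
{\it Ann. Math. Statist.} {\bf 35}, 1545--1552.
\item Bahadur, R.R. (1966). A note on quantiles in large samples.
{\it Ann. Math. Statist.} {\bf 37}, 577--580.
\item Bercu, B. (1995). Weighted estimation and tracking for ARMAX models.
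{\it SIAM J. Control Optim.} {\bf 33}, 89--106.
\item Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum
quasi-likelihood estimators in generalized linear models with fixed and adaptive
designs. {\it Ann. Statist.} {\bf 27}, 1155--1163.
\item Dawid, A.P. (1984). Statistical theory: the prequential approach.
{\it J. Roy. Statist. Soc. Ser. A} {\bf 147}, 278--292.
\item Donsker, M.D. and Varadhan, S.R.S. (1977). On laws of the iterated
logarithm for local times. {\it Comm. Pure Appl. Math.} {\bf 30}, 707--753.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation.
{\it Ann. Statist.} {\bf 6}, 854--866.
\item Guo, L. (1996). Self-convergence of weighted least-squares with
applications to stochastic adaptive control. {\it IEEE Trans. Automat. Control}
{\bf 41}, 79--89.
\item Hall, P. and Heyde, C.C. (1980). {\it Martingale Limit Theory and Its
Application.} Academic Press, New York.
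\item He, J., Zhou, D. and Gu, Q. (2021). Uniform-PAC bounds for reinforcement
learning with linear function approximation. {\it Advances in Neural Information
Processing Systems} {\bf 34}.
\item Hu, I. (1996). Strong consistency of Bayes estimates in stochastic
regression models. {\it J. Multivariate Anal.} {\bf 57}, 215--227.
\item Kiefer, J. (1967). On Bahadur's representation of sample quantiles.
{\it Ann. Math. Statist.} {\bf 38}, 1323--1342.
\item Kumar, P.R. (1990). Convergence of adaptive control schemes using
least-squares parameter estimates. {\it IEEE Trans. Automat. Control} {\bf 35},
416--424.
\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. {\it Ann. Statist.} {\bf 10}, 154--166.
\item Lai, T.L. and Wei, C.Z. (1983). Asymptotic properties of general
autoregressive models and strong consistency of least-squares estimates of their
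parameters. {\it J. Multivariate Anal.} {\bf 13}, 1--23.
\item Li, X., Shao, M., Zhang, J.-F. and Zhao, Y. (2026). Asymptotically
efficient projection-free recursive identification with binary-valued
observations. arXiv:2612.22214.
\item Nassiri-Toussi, K. and Ren, W. (1994). On the convergence of least squares
estimates in white noise. {\it IEEE Trans. Automat. Control} {\bf 39}, 364--368.
\item Sharia, T. (2007). Recursive parameter estimation: asymptotic expansion.
arXiv:0705.1783.
\item Shiryayev, A.N. (1984). {\it Probability.} Springer-Verlag, New York.
\item Sternby, J. (1977). On consistency for the method of least squares using
martingale theory. {\it IEEE Trans. Automat. Control} {\bf 22}, 346--352.
\item Zhang, L. and Guo, L. (2022). Adaptive identification with guaranteed
performance under saturated-observation and non-persistent excitation.
arXiv:2207.02422.
\end{description}

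\end{document}
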